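\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\def\R{\mathcal{R}}
\def\P{\mathcal{P}}
\def\O{\mathcal{O}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cl}{cl}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf The number of observers needed to isolate faulty nodes\\in MIMO Multi-hop Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faulty nodes of a Multi-hop Control Network (MCN) can be located, for almost all failure signals, by running a bank of LTI observers and recording which residuals vanish. Suppose that the plant has $\ell$ outputs and that any $r$ out of $N$ nodes may fail, each injecting one scalar signal, with $r,\ell$ fixed. We prove that, for generic parameters, confining the failures to a bounded list of suspects takes $\Omega(N^{r(r+1)/\ell})$ observers, whatever the plant, topology, scheduling and routing. When $r+1$ divides $\ell$ this order is attained, by plants whose number of inputs grows with $N$. Generic designs with $O(N)$ observers exist if and only if $\ell\ge r(r+1)$. With non-generic link weights, $4r$ outputs suffice on any plant.
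\end{abstract}

\section{Introduction}

In a Multi-hop Control Network the sensing and actuation data of a plant travel to and from the controller through wireless relay nodes \cite{Alur11,DInnocenzo13a}. Any relay can fail or be compromised, and relays may far outnumber sensors. The controller must then locate a few faulty nodes among many from a small number of measured signals.

D'Innocenzo, Di Benedetto and Smarra \cite{DDS13} studied this Fault Detection and Isolation (FDI) problem for MIMO plants by means of structured systems. For a \emph{given} set of $r$ nodes, they showed that a bank of $r$ observers generically tells the failures apart if and only if a certain graph has $r$ disjoint paths from those nodes to the outputs. They name as an advantage of the method that a logic operator and at most one observer per node replace a combinatorial number of tests. However, the linking condition cannot hold for more than $\ell$ nodes at once. If the faulty nodes are an \emph{unknown} subset of $N\gg\ell$ candidates, a bank designed for one subset need not serve for another. This raises the question that we address: how many observers are needed, and when can one per node, up to a constant factor, be enough?

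\textbf{Paper contribution:} We fix $r$ and $\ell$ and let $N$ grow. As in the main result of \cite{DDS13}, each faulty node injects one scalar signal, isolation is required for almost all such signals, and the logic only knows which residuals are zero. We ask the bank for a list of at most $L$ suspects containing all faulty nodes. For generic parameters we prove that it needs at least
\[
c(r,\ell)\,(N/L)^{r(r+1)/\ell}
\]
observers (Theorem \ref{thLower}). This holds for every MCN, and indeed for every structured linear system. When $r+1$ divides $\ell$, a suitable plant and routing attain this order with $L$ constant (Theorem \ref{thUpper}). As a consequence, $\ell=r(r+1)$ is the exact threshold for a bank of size $O(N)$. The threshold is the same for finding the faulty set exactly, if a bounded number of additional observers may be designed after the alarm (Corollary \ref{corThreshold}).

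The number of plant inputs grows with $N$ in our construction. This cannot be avoided, since a fixed plant generically needs $\Omega(N^r)$ observers for bounded $L$ (Proposition \ref{propFixed}). Finally, we show that the obstacle is genericity itself. With specially chosen link weights, any plant with $4r$ outputs admits a network in which $o(N)$ observers give a bounded list (Corollary \ref{corTuned}).

\textbf{Related work:} Isolation through the pattern of vanishing residuals is classical \cite{Massoumnia89,Gertler90}, and its generic solvability for a given set of failures is characterized in \cite{Commault02}. For an unknown attacked set, the banks of \cite{Pasqualetti12,Chong15,Yang21} enumerate the candidate subsets. Our work differs from the results on this combinatorial cost in three respects. (1) Attack identification is NP-hard \cite{Pasqualetti12}, but this gives no bound on the size of a bank for fixed $r,\ell$, or for a system designed to help isolation. We know of no earlier lower bound in that setting beyond counting residual patterns, which gives the exponent $r/\ell$ (Proposition \ref{propCount}). (2) In \cite{Farokhi18}, $O(r^2\log N)$ random tests locate faulty sensors. There every candidate is an output, so $\ell=N$, whereas here $\ell$ is fixed. (3) In \cite{Shoukry16} the bank is replaced by an on-line combinatorial search over numerical data. Such methods are outside our model.

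Our lower bound uses closest cuts \cite{Kratsch20} and the bound on the number of important separators \cite{Marx06,Chen09}. These tools were applied in \cite{Anand25} to a different monitoring problem, the detection of network partitions. Our constructions borrow the concatenation of Kautz and Singleton \cite{Kautz64}, the two-stage strategy of group testing \cite{DeBonis05}, and the use of integer grids to create many point--hyperplane incidences \cite{Brass03}.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th unit vector. Linear independence of transfer vectors is over $\mathbb R(z)$. Paths are directed and may consist of one vertex. A \emph{linking} is a set of vertex disjoint paths. Asymptotic notation refers to $N\to\infty$ with $r,\ell,L$ fixed, and we always assume $N>r\ge1$ and $L\ge r$. For matroid terminology see \cite{Oxley11}.

\section{MCN model and observer banks}\label{secModel}

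We recall from \cite{DDS13} the part of the model that we need. A MCN $\M$ consists of a continuous-time LTI plant $\P$ with $m$ inputs and $\ell$ outputs, a controllability network $G_\R$ from the controller to the actuators, and an observability network $G_\O$ from the sensors to the controller. Each input or output component is routed over its own acyclic subgraph, with its own real link weights and periodic scheduling. A node forwards the sum of the data received for a component, and each link multiplies the data by its weight.

\textbf{Nominal MCN:} Sampling once per frame gives the transfer matrix $\M(z)=\O(z)\P(z)\R(z)$, with $\R(z)$ and $\O(z)$ diagonal. A diagonal entry is the sum, over the routing paths of that component, of the product of the weights times $z^{-\tau}$. Here $\tau\ge1$ is the delay of the path, and $\tau=1$ if its links are scheduled in increasing time slots.

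\textbf{Faulty MCN:} Let $\N$ be the set of the $N$ nodes that may fail, and let $\phi(v)$ be the set of components transmitted by $v$. A signal added at $v$ to component $i\in\phi(v)$ reaches the end of the network through a nonzero polynomial $\mathcal F_{v,i}(z)$ in $z^{-1}$, given by the same sum over the paths starting at $v$. We keep throughout the assumption under which the main result of \cite{DDS13} is proved.

\begin{assumption}\label{assScalar}
A faulty node $v$ adds one and the same signal $f_v$ to all components in $\phi(v)$.
\end{assumption}

If $S\subseteq\N$ is the set of faulty nodes and the initial state is zero, then $y=\M u+\sum_{v\in S}s_vf_v$. The \emph{signature} $s_v\in\mathbb R(z)^\ell$ is
\[
s_v=\begin{cases}
\O\P\sum_{i\in\phi(v)}\mathcal F_{v,i}\,e_i & \text{for } v \text{ in } G_\R,\\
\sum_{i\in\phi(v)}\mathcal F_{v,i}\,e_i & \text{for } v \text{ in } G_\O.
\end{cases}
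\]

\textbf{Observer banks:} By an \emph{observer} we mean any LTI residual generator. Its residual has the form
\[
Hy-H\M u=\textstyle\sum_{v\in S}Hs_vf_v,
\]
where $H$ is a rational matrix with $\ell$ columns and any number of rows. This includes residuals of Luenberger observers and of parity equations, and needs no observability hypothesis. Multiplying $H$ by a nonzero scalar rational function makes $H$ and $H\M$ proper and stable, so every rational $H$ may be used.

The \emph{blind set} of the observer is $Z=\{v\in\N:Hs_v=0\}$. If $S\subseteq Z$ the residual is zero, and we call the observer \emph{silent}. Otherwise the residual is nonzero for almost all failure signals. As in \cite{DDS13}, we disregard the exceptional signals. A bank of $J\ge1$ observers with blind sets $Z_1,\dots,Z_J$ thus reports
\[
\sigma(S)=\{j\in[J]:S\subseteq Z_j\}.
\]

\begin{definition}
A bank is \emph{$(r,L)$-isolating} if there is a map $\Lambda$ such that, whenever $|S|\le r$, the set $\Lambda(\sigma(S))\subseteq\N$ contains $S$ and has at most $L$ elements. It is \emph{exact} if $\sigma$ is injective on the sets of at most $r$ nodes. A \emph{two-stage scheme} is a bank, followed by at most $b$ further observers chosen in view of the outcomes so far, that determines every $S$ with $|S|\le r$.
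\end{definition}

The logic $\Lambda$ is arbitrary. An exact bank is $(r,r)$-isolating. In a two-stage scheme at most $2^b$ sets of at most $r$ nodes share a value of $\sigma$, so its bank is $(r,r2^b)$-isolating. Lower bounds for isolating banks therefore cover all three notions.

\section{MCN structured model}\label{secStruct}

The structured model $\M_\lambda$ of \cite{DDS13} realizes each routed component by a shift register and regards all nonzero coefficients of the registers and of the plant as free parameters. Let $(V,E)$ be its graph and $Y\subseteq V$ its $\ell$ output vertices. We identify a node $v\in\N$ with the vertex of its failure signal. This vertex has edges into the register of each component in $\phi(v)$, and no other edges.

For $X\subseteq V$ let $\rho(X)$ be the largest size of a linking from $X$ to $Y$. In a structured system, the rank of the transfer matrix from a set $X$ of inputs to the outputs equals $\rho(X)$ for all parameter values outside a proper algebraic set \cite{Woude91}. Hence the following holds for almost all parameter values.

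\begin{assumption}\label{assGeneric}
For every $X\subseteq\N$, the family $(s_v)_{v\in X}$ has rank $\rho(X)$.
\end{assumption}

We call a system \emph{generic} if it satisfies Assumption \ref{assGeneric}. The rest of this section concerns an arbitrary directed graph $(V,E)$ with $Y\subseteq V$ and $|Y|=\ell$. It recalls known facts on cuts \cite{Kratsch20,Marx06,Chen09}, with proofs adapted to our terminology.

A set $C\subseteq V$ \emph{separates} $X$ if it meets every path from $X$ to $Y$. By Menger's theorem, $\rho(X)$ is the least size of such a set. Moreover, $\rho$ is the rank function of a matroid on $V$ \cite{Mason72}. We denote its closure operator by $\cl$, and recall that a \emph{flat} is a set $F$ with $\cl(F)=F$. For a flat $F$ define
\[
\partial F=\{x\in F: x\in Y \text{ or } x \text{ has a successor outside } F\}.
\]
We call the sets $\partial F$ \emph{gates}. For instance, $Y=\partial V$ is a gate. By definition, flats $F,G$ satisfy
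\begin{align}
&\partial(F\cap G)\subseteq\partial F\cup\partial G,\label{eqCap}\\
&G\cap\partial F\subseteq\partial G\quad\text{if } G\subseteq F.\label{eqSub}
\end{align}

\begin{lemma}\label{lemBasis}
For every flat $F$, the gate $\partial F$ is a basis of $F$. Every subset of a gate is a gate.
\end{lemma}
\begin{proof}
Let $C$ separate $F$, with $|C|=\rho(F)$. The set of all vertices separated by $C$ contains $F$ and has rank at most $|C|$, so it equals $F$. A vertex of $F\setminus C$ is not in $Y$, and all its successors are separated by $C$. Hence $\partial F\subseteq C$. Every path from $F$ to $Y$ meets $\partial F$, so every set that separates $\partial F$ separates $F$. Thus $\rho(\partial F)\ge\rho(F)=|C|\ge|\partial F|$, and $\partial F$ is a basis.

If $A\subseteq\partial F$, then $A\subseteq\partial\cl(A)$ by \eqref{eqSub}. Since $|\partial\cl(A)|=\rho(A)\le|A|$, equality holds.
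\end{proof}

Let $B$ be a gate and $y\in\cl(B)$. As $B$ is independent, there is a unique smallest set $B[y]\subseteq B$ whose closure contains $y$. We say that $B$ is a \emph{gate of $y$} if $B[y]=B$. By Lemma \ref{lemBasis}, $B[y]$ is always a gate of $y$. Let $\Phi(y)$ be the union of all gates of $y$, and let $\Phi(A)=\bigcup_{y\in A}\Phi(y)$. The next lemma is the important separator bound.

\begin{lemma}\label{lemFew}
Every vertex $y$ has at most $4^\ell$ gates. Hence $|\Phi(y)|\le\ell4^\ell$.
\end{lemma}
\begin{proof}
Fix an order on $V$. We identify a gate $B=\partial F$ of $y$ by yes/no questions. We maintain a flat $G$ with $y\in G\subseteq F$ and a set $A\subseteq B\cap G$, starting from $G=\cl(\{y\})$ and $A=\varnothing$. By \eqref{eqSub}, $A\subseteq\partial G$.

While $A\ne\partial G$, ask whether the first vertex $x$ of $\partial G\setminus A$ is in $B$. If so, add it to $A$. If not, then $x\in F\setminus\partial F$, so $x\notin Y$ and all successors of $x$ lie in $F$. One of them is outside $G$, because $x\in\partial G$. Add them to $G$ and take the closure, which increases $\rho(G)$.

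Each question increases $|A|+\rho(G)\le2\ell$. At the end $y\in\cl(A)$ and $A\subseteq B$, so $B=A$. Thus $B$ is determined by a binary decision tree of depth at most $2\ell$.
\end{proof}

For gates $B',B$ we write $B'\prec B$ if $\cl(B')\subsetneq\cl(B)$. This implies $|B'|<|B|$.

\begin{lemma}\label{lemMatch}
Let $B'\prec B$.

($i$) There is an injection $\pi:B'\to B$ that fixes $B'\cap B$ pointwise and satisfies $\pi(y)\in\Phi(y)$ for all $y\in B'$.

($ii$) If $B'$ and $B$ are gates of the same vertex, then $B\setminus B'\subseteq\Phi(B'\setminus B)$.
\end{lemma}
\begin{proof}
We have $B[y]\subseteq\Phi(y)$ for $y\in B'$, and $B[y]=\{y\}$ for $y\in B'\cap B$. Every $T\subseteq B'$ is independent and lies in the closure of $\bigcup_{y\in T}B[y]$, so this union has at least $|T|$ elements. Hall's theorem gives ($i$). If both sets are gates of $u$, then $u$ lies in the closure of $\bigcup_{y\in B'}B[y]$. This union must then be all of $B$, which gives ($ii$).
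\end{proof}

\section{Observer banks on structured systems}\label{secLower}

The following is the main result of the paper.

\begin{theorem}\label{thLower}
For all $r,\ell\ge1$ there is $c=c(r,\ell)>0$ with the following property. In any structured linear system with $\ell$ outputs and $N$ scalar failure inputs that satisfies Assumption \ref{assGeneric}, every $(r,L)$-isolating bank has size
\[
J\ \ge\ c\,(N/L)^{r(r+1)/\ell}.
\]
\end{theorem}

The constant does not depend on the graph or on the number of states. The proof bounds, by induction on $|B|$, the number of nodes with a given gate $B$. For $r$ typical such nodes, some observer yields smaller gates, each with a vertex that the others lack. The rank then drops by at least $r$, which accounts for $r^2$ in the exponent. The remaining $r$ comes from a potential that records how few observers are related to given vertices of $B$.

Fix an $(r,L)$-isolating bank and put $q=J^{1/r}$ and $F_j=\cl(Z_j)$. An observer that annihilates some signatures annihilates their span. Hence Assumption \ref{assGeneric} gives
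\begin{equation}\label{eqBlind}
F_j\cap\N=Z_j .
\end{equation}
Associate with observer $j$ the increasing sets
\[
K_0(j)=\partial F_j,\qquad K_{t+1}(j)=K_t(j)\cup\Phi(K_t(j)).
\]
By Lemma \ref{lemFew}, the number $\kappa=\ell(1+\ell4^\ell)^\ell$ bounds $|\Phi(y)|$ for all $y$ and $|K_t(j)|$ for all $t\le\ell$. For $R\subseteq V$ let
\[
p_t(R)=\frac{|\{j\in[J]:R\subseteq K_t(j)\}|}{J}.
\]
Since $K_t(j)$ has at most $2^\kappa$ subsets, for $t\le\ell$ and $P\subseteq V$ we have
\begin{equation}\label{eqSum}
\sum_{R\subseteq V}p_t(R\cup P)\le2^\kappa p_t(P).
\end{equation}

\begin{definition}
For a gate $B$, let $X(B)$ be the set of nodes $u\in\N$ such that $B$ is a gate of $u$. The \emph{potential} of $B$ is
\[
\Psi(B)=\max\ \prod_{a=1}^kq^{|R_a|}\,p_{|B|}(R_a),
\]
where the maximum is over all families $R_1,\dots,R_k$, $k\ge0$, of pairwise disjoint nonempty subsets of $B$.
\end{definition}

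Clearly $1\le\Psi(B)\le q^{|B|}$. Let $B'\prec B$, let $\pi$ be as in Lemma \ref{lemMatch}, and let $R\subseteq B'$. If $R\subseteq K_t(j)$ then $\pi(R)\subseteq K_{t+1}(j)$. Therefore
\begin{equation}\label{eqPush}
p_{|B'|}(R)\le p_{|B|}(R\cup\pi(R))\le p_{|B|}(\pi(R)).
\end{equation}
Applying $\pi$ to an optimal family for $B'$, we obtain $\Psi(B')\le\Psi(B)$.

\begin{lemma}\label{lemMain}
There is $\eps=\eps(r,\ell)\in(0,1)$ such that every gate $B$ satisfies
\[
|X(B)|\le\eps^{-|B|}\,L\,\Psi(B)^{1/(r+1)}.
\]
\end{lemma}
\begin{proof}
The value of $\eps$ is fixed in Step 1. We use induction on $b=|B|$. If $b=0$, each $u\in X(B)$ lies in every flat. By \eqref{eqBlind}, $\sigma(\{u\})=\sigma(\varnothing)$, so $u\in\Lambda(\sigma(\varnothing))$ and $|X(B)|\le L$.

Let $b\ge1$, write $X=X(B)$, and suppose that the inequality fails for $B$. For $B'\prec B$ put $\mu(B')=|X\cap X(B')|/|X|$. The induction hypothesis gives
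\begin{equation}\label{eqInd}
\mu(B')^{r+1}<\eps^{r+1}\,\frac{\Psi(B')}{\Psi(B)}\qquad\text{for all }B'\prec B.
\end{equation}
In particular $\mu(B')<\eps$. We will find a gate that violates \eqref{eqInd}.

\emph{Step 1: a typical set of failures.} Put $Q_j=B\cap K_b(j)$, and note that $p_b(Q_j)>0$. Call a gate $B'\prec B$ \emph{thin} if, for some $0\le k\le\ell$, there are sets $R_1,\dots,R_k\subseteq B'$ covering $B'\setminus B$ and sets $P_1,\dots,P_k\subseteq B$ with $p_b(P_a)>0$ such that
\begin{equation}\label{eqThin}
\mu(B')<\eps\prod_{a=1}^k\frac{p_b(R_a\cup P_a)}{p_b(P_a)}.
\end{equation}
Draw $u_1,\dots,u_r$ independently and uniformly from $X$, and consider four events.

(E1) \emph{$\sigma(\{u_1,\dots,u_r\})=\sigma(X)$.} This forces $u_1$ into the fixed set $\Lambda(\sigma(X))$, which then has at most $L$ elements. The probability is at most $L/|X|<\eps$.

(E2) \emph{Some $u_i$ has a gate $B'\prec B$ contained in $\bigcup_{h\ne i}\Phi(u_h)$.} Given the nodes $u_h$ with $h\ne i$, there are at most $2^{r\kappa}$ candidates $B'$, and each is a gate of $u_i$ with probability $\mu(B')<\eps$. The probability is at most $r2^{r\kappa}\eps$.

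(E3) \emph{Some $u_i$ has a thin gate.} A thin gate $B'$ is determined by $B'\cap B$ and $R_1,\dots,R_k$. Sum the right-hand side of \eqref{eqThin} over $R_1,\dots,R_k$ using \eqref{eqSum}, and then over $P_1,\dots,P_k$, $k$ and $B'\cap B$. The probability is at most $r(\ell+1)2^{\ell(\kappa+\ell+1)}\eps$.

(E4) \emph{For some $j$ there are gates $B_1,\dots,B_r\prec B$, all contained in $B\cup K_0(j)$, such that $u_i\in X(B_i)$ for all $i$ and}
\[
\prod_{i=1}^r\mu(B_i)<\frac{\eps}{Jp_b(Q_j)}.
\]
For each $j$ there are at most $2^{2\ell r}$ such tuples of gates, and each occurs with probability $\prod_i\mu(B_i)$. For each $Q\subseteq B$, at most $Jp_b(Q)$ observers have $Q_j=Q$. Hence $\sum_j1/(Jp_b(Q_j))\le2^\ell$, and the probability is at most $2^{2\ell r+\ell}\eps$.

Choose $\eps$, depending only on $r$ and $\ell$, so that the four bounds sum to less than one. Fix $u_1,\dots,u_r$ for which none of the events occurs.

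\emph{Step 2: the rank drops by $r$.} Since (E1) fails, some $Z_j$ contains $u_1,\dots,u_r$ but not all of $X$. By \eqref{eqBlind}, the flat $F_j\cap\cl(B)$ is strictly contained in $\cl(B)$. Let $C$ be its gate. By Lemma \ref{lemBasis} and \eqref{eqCap},
\[
|C|\le b-1,\qquad C\subseteq B\cup K_0(j).
\]
Then $B_i=C[u_i]$ is a gate of $u_i$ with $B_i\prec B$. Since (E2) fails, each $B_i$ has a vertex that belongs to no $B_h$ with $h\ne i$. Each $B_i$ therefore misses at least $r-1$ vertices of $C$, and $|B_i|\le b-r$.

Let $B'$ be one of $B_1,\dots,B_r$ for which $\mu=\mu(B')>0$ is largest. Since (E4) fails,
\begin{equation}\label{eqBudget}
q^rp_b(Q_j)\ge\eps\mu^{-r}.
\end{equation}
As $p_b(Q_j)\le1$ and $\eps<1$, it follows that
\begin{equation}\label{eqQ}
q\ge\eps/\mu.
\end{equation}
Put $A=B'\setminus B$, so that $A\subseteq K_0(j)$. By Lemma \ref{lemMatch}($ii$), $B\setminus B'\subseteq\Phi(A)\subseteq K_1(j)$. Together with $|B'|\le b-r$, this gives
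\begin{equation}\label{eqLost}
B\setminus B'\subseteq Q_j,\qquad|B\setminus B'|\ge r+|A|.
\end{equation}

\emph{Step 3: comparing the potentials.} Let $R_1,\dots,R_k$ attain the maximum in $\Psi(B')$, and let $R$ be their union. Take $\pi$ from Lemma \ref{lemMatch} and put
\[
P_a=\pi(R_a),\qquad D=(B\setminus B')\setminus\pi(R).
\]
Only vertices of $A$ are mapped by $\pi$ into $B\setminus B'$. By \eqref{eqLost},
\begin{equation}\label{eqD}
|D|\ge r+|A\setminus R|,\qquad p_b(D)\ge p_b(Q_j).
\end{equation}
Since $\Psi(B')\ge1$, all numbers $p_{|B'|}(R_a)$ are positive. By \eqref{eqPush}, the number
\[
\theta=\prod_{a=1}^k\frac{p_b(R_a\cup P_a)}{p_b(P_a)}
\]
lies in $(0,1]$, and $\Psi(B')\le\theta\prod_aq^{|P_a|}p_b(P_a)$. The sets $D,P_1,\dots,P_k$ form an admissible family for $\Psi(B)$. Using \eqref{eqD} and \eqref{eqBudget}, we get
\[
\frac{\Psi(B)}{\Psi(B')}\ \ge\ \frac{q^{|D|}p_b(D)}{\theta}\ \ge\ \frac{\eps}{\mu^r}\cdot\frac{q^{|D|-r}}{\theta}.
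\]
The last factor is at least $\eps/\mu$. Indeed, if $A\not\subseteq R$, then $|D|\ge r+1$ and \eqref{eqQ} applies. If $A\subseteq R$, then $\mu\ge\eps\theta$, because (E3) fails and so $B'$ is not thin. Therefore $\mu^{r+1}\ge\eps^2\,\Psi(B')/\Psi(B)$. Since $\eps^2\ge\eps^{r+1}$, this contradicts \eqref{eqInd}.
\end{proof}

\emph{Proof of Theorem \ref{thLower}:} Every $u\in\N$ belongs to $X(Y[u])$, and $Y$ has $2^\ell$ subsets. By Lemma \ref{lemMain} and $\Psi\le q^\ell$,
\[
N\le(2/\eps)^\ell\,L\,J^{\ell/(r(r+1))}.
\]
This is the claim with $c=(\eps/2)^{r(r+1)}$. \hfill$\blacksquare$

This value of $c$ is extremely small, so the theorem is a statement about growth in $N$.

\section{Observer banks on MCN\lowercase{s}}\label{secMCN}

We first show that, if the plant is fixed, no topology, scheduling or routing generically improves on the order $N^r$ of full enumeration.

\begin{proposition}\label{propFixed}
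In a generic MCN, suppose that $n$ nodes of $\N$ belong to the same network and have the same set $\phi(v)$. Then every $(r,L)$-isolating bank satisfies
\[
J\binom{\ell-1}{r}\ge\binom nr-\binom Lr .
\]
One can always take $n\ge N/(2^m+2^\ell)$. Hence $J=\Omega(N^r)$ if $m$ is fixed.
\end{proposition}
\begin{proof}
Let $X$ be the set of these $n$ nodes. Let $T$ consist of the last vertices of the registers of their components, and put $k=\rho(T)\le\ell$. Since $T$ separates $X$, we have $\rho(X)\le k$. A linking from $T$ to $Y$ uses no earlier vertex of these registers, and every node of $X$ has an edge into each register. So a linking of size $k$ extends backwards to any $k$ nodes of $X$. By Assumption \ref{assGeneric}, any $k$ signatures of $X$ span all of them. Each blind set therefore contains either all of $X$ or at most $\ell-1$ of its nodes.

At most $\binom Lr$ of the $r$-subsets $S$ of $X$ have $\sigma(S)=\sigma(X)$. Each of the others lies in a blind set of the second kind, which gives the inequality. The bound on $n$ is the pigeonhole principle.
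\end{proof}

\begin{example}
Let $\ell=6$, and let each of $N=100$ nodes of $G_\O$ relay all six outputs. Every set of at most six nodes satisfies the linking condition of \cite{DDS13}. Yet for generic weights an exact bank for $r=3$ needs at least $16\,170$ observers.
\end{example}

We now let the number of inputs grow and show that Theorem \ref{thLower} is tight. Our banks use the logic that discards every node to which some silent observer is sensitive. Its list is
\[
\overline S=\{v\in\N: v\in Z_j\text{ for all }j\in\sigma(S)\}.
\]
Since $\overline S$ contains $S$ and increases with $S$, it suffices to bound $|\overline S|$ when $|S|=r$. If $\overline S=S$ for all such sets, then the same holds for smaller sets, by intersecting over their supersets of size $r$. In that case the bank is exact. Put
\[
\beta=\frac{L+1}{L+1-r}.
\]

\begin{lemma}\label{lemLabel}
Let $\mathcal W$ be a finite set of labels. Suppose that each $r$-tuple of labels is assigned a set of at most $p|\mathcal W|$ labels, where $p<N^{-\beta}$. Then there is a map $w:\N\to\mathcal W$ such that, for every $S$ with $|S|=r$, at most $L-r$ nodes outside $S$ have their label in the set assigned to the labels of $S$, listed in a fixed order of $\N$.
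\end{lemma}
\begin{proof}
Choose the labels independently and uniformly. There are at most $N^{L+1}$ choices of $S$ and of $L-r+1$ other nodes. Each violates the condition with probability at most $p^{L-r+1}$, and $N^{L+1}p^{L-r+1}<1$.
\end{proof}

\begin{theorem}\label{thUpper}
Let $d=\lfloor\ell/(r+1)\rfloor\ge1$. In each of the following cases there is, for every $N$, a MCN with $\ell$ outputs and $N$ relay nodes that has the stated bank for almost all parameters of $\M_\lambda$:

($i$) an $(r,r^d)$-isolating bank of size $O(N^{r/d})$, with $m=O(N^{1/d})$ inputs;

($ii$) for any given $L\ge r$, an $(r,L)$-isolating bank of size $O(N^{\beta r/d})$, with $m=O(N^{\beta/d})$ inputs. It is exact if $L=r$.
\end{theorem}
\begin{proof}
Let $q\ge r+1$ be an integer. The plant consists of $d$ decoupled blocks $\dot x_i=-x_i+B_iu_i$. Each has $r+1$ states, all measured, and $q$ inputs, and $B_i$ has no zero entry. Any remaining outputs belong to a decoupled subsystem that no node of $\N$ affects. Index the inputs of the blocks by $(i,a)\in[d]\times[q]$.

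All sensors and actuators have a direct link with the controller. In addition, each $v\in\N$ receives a label $w(v)\in[q]^d$, and relays the $d$ components $(i,w_i(v))$ from the controller directly to their actuators. The scheduling order is arbitrary.

Let $g_{i,a}$ be the transfer vector from actuator $(i,a)$ to $y$. It is supported on the $r+1$ outputs of block $i$. For almost all parameters,
\[
s_v=\sum_{i=1}^d\alpha_{v,i}\,g_{i,w_i(v)}\quad\text{with all }\alpha_{v,i}\ne0,
\]
and any $r+1$ of $g_{i,1},\dots,g_{i,q}$ are independent, because any $r+1$ inputs of a block are linked to its outputs.

For each $i\in[d]$ and each $r$-subset $T\subseteq[q]$, take a nonzero row vector, supported on block $i$, that annihilates $g_{i,a}$ for all $a\in T$. It annihilates no other $g_{i,a}$, so its blind set is $\{v:w_i(v)\in T\}$. This bank has $d\binom qr$ observers. If $|S|\le r$ and $a\notin w_i(S)$, some $T$ contains $w_i(S)$ and avoids $a$. Hence
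\[
\overline S=\{v:w(v)\in w_1(S)\times\dots\times w_d(S)\},
\]
and the product contains at most $r^d$ labels. For ($i$), take $q=\max\{r+1,\lceil N^{1/d}\rceil\}$ and $w$ injective. For ($ii$), take $q=\lceil rN^{\beta/d}\rceil+1$ and apply Lemma \ref{lemLabel} with $p=(r/q)^d$.
\end{proof}

Thus, if $\ell=d(r+1)$ and $L\ge r^d$, the least size of an $(r,L)$-isolating bank over all generic MCNs is $\Theta(N^{r(r+1)/\ell})$. For the other values of $\ell>r$, the exponents in Theorems \ref{thLower} and \ref{thUpper}($i$) differ by a factor less than two. We can now answer the question raised in the introduction.

\begin{corollary}\label{corThreshold}
For fixed $r$ and $\ell$, with no restriction on the number of inputs, the following are equivalent:

($a$) $\ell\ge r(r+1)$;

($b$) for some $L$ and all $N$, there is a generic MCN with an $(r,L)$-isolating bank of size $O(N)$;

($c$) for all $N$, there is a generic MCN with a two-stage scheme that uses a bank of size $O(N)$ and $O(1)$ further observers.
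\end{corollary}
\begin{proof}
We saw in Section \ref{secModel} that ($c$) implies ($b$). By Theorem \ref{thLower}, ($b$) implies ($a$).

Assume ($a$) and use Theorem \ref{thUpper}($i$). Here $d\ge r$, so the bank has size $O(N)$. Each node relays $d$ components, and two distinct nodes together relay at least $d+1\ge r+1$. By Hall's theorem, any $r+1$ nodes can be matched to distinct components that they relay. At most $r+1$ of these components enter any one block, so they are linked to $Y$. Hence any $r+1$ signatures are generically independent.

For each $T\subseteq\overline S$ with $|T|\le r$, now run the observer whose kernel is the span of $(s_v)_{v\in T}$. Its blind set is $T$. Then $S$ is the smallest $T$ whose observer is silent. Since $|\overline S|\le r^d$, the number of further observers is bounded.
\end{proof}

\section{Removing Assumption \ref{assGeneric}}\label{secTuned}

Link weights are constants stored in the devices, so a designer can give them exceptional values on purpose. Without Assumption \ref{assGeneric}, the following counting bound remains.

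\begin{proposition}\label{propCount}
For arbitrary parameter values, every $(r,L)$-isolating bank satisfies $J+1\ge(N/L)^{r/\ell}$.
\end{proposition}
\begin{proof}
We may assume $N\ge L$. Let $U(S)\subseteq\mathbb R(z)^\ell$ be the intersection of the kernels of the matrices $H_j$, $j\in\sigma(S)$. It contains the signatures of $S$, so $\sigma(S)=\{j:U(S)\subseteq\ker H_j\}$. It is also the intersection of at most $\ell$ of the kernels. Hence $\sigma$ takes at most $(J+1)^\ell$ values. Each is shared by at most $\binom Lr$ sets of size $r$, and $\binom Nr/\binom Lr\ge(N/L)^r$.
\end{proof}

\begin{theorem}\label{thTuned}
Let any plant with $\ell$ outputs and an integer $t$ with $r<t\le\ell$ be given. There is an observability network with $N$ relay nodes and $\O(z)=z^{-1}I$ that admits an $(r,L)$-isolating bank of size $O(N^\gamma)$, where
\[
\gamma=\frac{\beta\,r\,t}{(t-r)(\ell-t+1)}.
\]
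The bank is exact if $L=r$.
\end{theorem}
\begin{proof}
Put $q=\lfloor N^{\beta/(\ell-t+1)}\rfloor+1$. Each relay $v$ receives a label $w(v)\in[q]^\ell$ and carries every output $i$ from its sensor directly to the controller. The first link has weight $1/(Nw_i(v))$. The second is scheduled later and has weight $w_i(v)$. Then $\O(z)=z^{-1}I$ and $s_v=z^{-1}w(v)$.

The bank consists of all nonzero integer row vectors with at most $t$ nonzero entries, each of modulus at most $(tq)^{r/(t-r)}$. Its size is $O(q^{rt/(t-r)})=O(N^\gamma)$.

Fix $r$ labels, and let $U$ be the real span of the bank vectors orthogonal to all of them. Siegel's lemma \cite[Sec.~2.9]{Bombieri06} states that $r$ homogeneous linear equations in $t>r$ unknowns, with integer coefficients of modulus at most $q$, have a nonzero integer solution with entries of modulus at most $(tq)^{r/(t-r)}$. So every set of $t$ coordinates supports a nonzero vector of $U$. On the other hand, $U$ projects injectively onto some $\dim U$ coordinates, and the remaining coordinates support no nonzero vector of $U$. Hence $\dim U^\perp=\ell-\dim U\le t-1$.

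A point of $U^\perp$ is thus determined by a fixed set of at most $t-1$ coordinates, so $U^\perp$ contains at most $q^{t-1}$ labels. If the $r$ fixed labels are those of $S$, then $\overline S=\{v:w(v)\in U^\perp\}$. Lemma \ref{lemLabel} with $p=q^{t-1-\ell}$ gives the result.
\end{proof}

\begin{corollary}\label{corTuned}
For any plant, suitable networks and link weights admit a bank of $o(N)$ observers that is:

($i$) $(r,2r^2+r)$-isolating, if $\ell\ge4r$;

($ii$) the bank of a two-stage scheme with $O(1)$ further observers, if $\ell\ge5r+1$.
\end{corollary}
\begin{proof}
For ($i$), take $t=2r$ and $L=2r^2+r$. Then $\beta<1+1/(2r)$, and $\gamma\le2r\beta/(2r+1)<1$. For ($ii$), apply ($i$) to the first $4r$ outputs. Number the relays by $v\in[N]$, and extend the label of $v$ by $1,v,\dots,v^r$ on the next $r+1$ outputs and by ones on any others. By the Vandermonde determinant, any $r+1$ signatures are independent. The second stage is then as in Corollary \ref{corThreshold}.
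\end{proof}

\begin{example}
Let $r=1$, $\ell=3$ and $N=q^2$. In the network of Theorem \ref{thTuned}, use the labels $(1,a,b)$ with $a,b\in[q]$. The $2\sqrt N$ observers $(a,-1,0)$ and $(b,0,-1)$ form an exact bank. By Theorem \ref{thLower}, every generic system with three outputs needs $\Omega(N^{2/3})$ observers.
\end{example}

If $t=\lceil\sqrt{r\ell}\,\rceil$ and both $\ell/r$ and $L/r$ tend to infinity, then $\gamma$ is asymptotic to the exponent $r/\ell$ of Proposition \ref{propCount}. In this regime genericity multiplies the optimal exponent by $r+1$. Generic weights maximize every rank, which is best for separating a given set of failures. A small bank instead needs many signatures to lie on common hyperplanes.

We have not determined the threshold for an exact bank of size $O(N)$ with no second stage. For generic MCNs, Theorem \ref{thLower} and Theorem \ref{thUpper}($ii$) with $L=r$ place it between $r(r+1)$ and $r(r+1)^2$ outputs. Closing this gap, and quantifying the effect of noise on the banks constructed here, are left for future work.

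\end{document}
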